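# Regularized multivalued nonconvex equilibrium problems with a Minty point: strong convergence in separable Hilbert spaces and a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Balooee and Petruşel [Miskolc Math. Notes 18 (2017), 573–593] stated a finite dimensional convergence theorem for pseudomonotone regularized multivalued equilibrium problems on uniformly prox-regular sets. Using their auxiliary problem, we construct a method that converges strongly on closed separable subsets of any Hilbert space. It requires continuous data, solvability of the auxiliary problem at feasible points with a Nadler-type selection, and one Minty point at which the set is prox-regular. For such problems the geometric hypothesis is sharp: given a concave modulus ω, convergent Borel methods for the corresponding class of Lipschitz variational inequalities exist on all closed ω-regular subsets of ℓ² if and only if ω(t) = O(t), which is the case of uniform prox-regularity. Pseudomonotone examples show that the original iteration can fail and that separability cannot be omitted.

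*2020 Mathematics Subject Classification:* 47J20; 47J25; 49J52; 65K15; 03E15

*Keywords:* nonconvex equilibrium problems, auxiliary principle, prox-regularity, Minty point, strong convergence, Borel selection

## 1. INTRODUCTION

Equilibrium problems provide a common language for optimization, variational inequalities and games. When the feasible set is not convex, a usual substitute for convexity is prox-regularity [7, 15]. Noor [14] applied the auxiliary principle to multivalued problems on such sets. Ansari, Balooee and Petruşel [2] found errors in that work and proposed replacements. Their convergence theorems assume finite dimension, a Lipschitz compact-valued operator, and pseudomonotonicity or a stronger condition. Mixed problems are treated similarly in [1], and the recent convergence theorem of Hazaimah [10] is again finite dimensional.

In infinite dimensions a prox-regular set need not be weakly closed, so weak cluster points of an iteration may be infeasible. The results known to us avoid this difficulty through additional structure. Bounkhel and Al-Senan [6] use strong monotonicity, and Després and Pischke [9] use strong quasiconvexity. Deng, Hu and Fang [8] replace monotonicity by the existence of a Minty point, but their set is convex and their bifunction is weakly continuous and convex in the second argument. Bauschke, Chen and Wang [4] dispense with demiclosedness, for quasi-nonexpansive maps defined on the whole space.

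The purpose of this paper is to determine what can replace finite dimension in [2]. We assume continuous data and, as [2] does tacitly, solvability of the auxiliary problem at feasible points. Theorem 1 then gives strong convergence of both the iterates and the selections, provided that the feasible set is separable and is prox-regular at one Minty point. No convexity, monotonicity, compactness, weak continuity or good starting point is required. The iteration differs from that of [2], and Examples 1 and 2 show that it must.

Theorem 2 shows that the quadratic term in the definition of prox-regularity is the exact threshold. In particular, for each α ∈ (0,1) there is a $C^{1,\alpha}$ domain on which no Borel method converges, even weakly, for all uniquely solvable problems satisfying the other hypotheses. This threshold concerns problems with a Minty point. For the smaller pseudomonotone class we prove that closedness of the set is not enough, but we do not determine the threshold.

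## 2. NOTATIONS AND PRELIMINARIES

Let $K$ be a nonempty closed subset of a real Hilbert space $H$. We write $d(x,K)$ for the distance from $x$ to $K$, $P_K(x)$ for the set of nearest points, and $t_+=\max\{t,0\}$. The family $CB(H)$ of nonempty closed bounded sets carries the Hausdorff metric $M$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Definition 1.** A vector $\zeta$ is a *proximal normal* to $K$ at $x\in K$ if $x\in P_K(x+t\zeta)$ for some $t>0$. The set $K$ is *$\omega$-regular* if
$$\langle\zeta,y-x\rangle\le\|\zeta\|\,\|y-x\|\,\omega(\|y-x\|)$$
for all $x,y\in K$ and all proximal normals $\zeta$ at $x$. For $\omega(t)=t/(2r)$, $r\in(0,\infty]$, this is *uniform $r$-prox-regularity*.

**Definition 2.** The set $K$ is *prox-regular at* $a\in K$ if $P_K$ is single-valued and continuous on a neighborhood of $a$.

By [15, Theorem 1.3], this agrees with the usual local notion.

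**Lemma 1** ([7, 15])**.** *If $K$ is uniformly $r$-prox-regular, then $P_K$ is single-valued and $2$-Lipschitz on $\{x:d(x,K)\le r/2\}$. In particular, $K$ is prox-regular at each of its points.*

**Lemma 2.** *Let $h:H\to\mathbb R$ be differentiable, with $\|\nabla h(x)-\nabla h(y)\|\le\omega(\|x-y\|)$ for all $x,y$, and $\|\nabla h\|\ge1$ on $\{h=0\}$. Then $\{h\le0\}$ is $\omega$-regular.*

*Proof.* If $\zeta\ne0$ is a proximal normal at $x$, then $h(x)=0$, and $\langle\zeta,e\rangle\le0$ whenever $\langle\nabla h(x),e\rangle<0$. So $\zeta$ is a positive multiple of $\nabla h(x)$. If $h(y)\le0$, the mean value theorem gives $\langle\nabla h(x),y-x\rangle\le\|y-x\|\,\omega(\|y-x\|)$. Divide by $\|\nabla h(x)\|\ge1$. ∎

Nadler's rule [13] selects each point close to the preceding one. We use a chaining variant, similar to insertion in a cover tree [5]. Suppose that sets $S_0,S_1,\dots\in CB(H)$ are presented one at a time. Choose $\xi_0\in S_0$ and keep a list of indices $(m_0,\dots,m_k)$, initially $(0)$. At step $n\ge1$, let $i\le k$ be the largest integer such that $M(S_{m_l},S_n)\le2^{-l}$ for $1\le l\le i$. Choose
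$$\xi_n\in S_n,\qquad\|\xi_n-\xi_{m_i}\|\le2M(S_{m_i},S_n),\tag{2.1}$$
and replace the list by $(m_0,\dots,m_i,n)$.

**Lemma 3.** *If $M(S_n,S)\to0$ for some $S\in CB(H)$, then $\{\xi_n\}$ converges to a point of $S$.*

*Proof.* We show by induction on $l$ that $i\ge l$ at all sufficiently late steps. This is trivial for $l=0$. If it holds for $l-1$, then eventually the entry $m_l$ exists and changes only at steps with $i=l-1$. At such a step $M(S_{m_l},S_n)>2^{-l}$, and $m_l$ becomes $n$. Since $\{S_n\}$ is Cauchy, this happens finitely often, which completes the induction.

Fix $l\ge1$. Eventually $m_l$ has a constant value $m$, and each new index $n$ is placed after it in the list. Consecutive entries satisfy $\|\xi_{m_{p+1}}-\xi_{m_p}\|\le2^{1-p}$ for $p\ge1$, so $\|\xi_n-\xi_m\|\le2^{2-l}$. Thus $\{\xi_n\}$ is Cauchy. Finally, $d(\xi_n,S)\le M(S_n,S)\to0$. ∎

Let $\mathbb N=\{0,1,\dots\}$, and let $\mathbb S$ be the set of nonempty finite sequences in $\mathbb N$. We write $|\sigma|$ for the length of $\sigma$ and $b|n$ for the first $n$ terms of $b$. A *tree* is a subset of $\mathbb S\cup\{\emptyset\}$ that contains $\emptyset$ and is closed under initial segments. Trees carry the topology of pointwise convergence of indicator functions. A *branch* of $\tau$ is a sequence $b\in\mathbb N^{\mathbb N}$ with $b|n\in\tau$ for all $n$. Let $\mathrm{UB}$ be the space of trees with exactly one branch. The following fact is classical.

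**Lemma 4.** *The trees whose branch begins with $0$ do not form a Borel subset of the space $\mathrm{UB}$.*

*Proof.* Otherwise they form a set $\mathcal B\cap\mathrm{UB}$, where $\mathcal B$ is a set of trees of some Borel class $\mathbf\Sigma^0_\alpha$. There is a Borel set $Z_0\subset2^{\mathbb N}$ outside this class [12, Theorem 22.4]. Let $Z_1$ be its complement. Each $Z_i$, being Borel, is the image of a closed set $N_i\subset\mathbb N^{\mathbb N}$ under a continuous bijection $f_i$ [12, Theorem 13.7].

The set $P=\{(f_i(b),i^\frown b):b\in N_i,\ i=0,1\}$ is closed, and its section over each $x\in2^{\mathbb N}$ is a single point. The tree
$$\tau_x=\{b|n:\ n\in\mathbb N,\ (x',b)\in P,\ x'|n=x|n\}$$
depends continuously on $x$. Since $P$ is closed, that point is its only branch. Hence $Z_0=\{x:\tau_x\in\mathcal B\}\in\mathbf\Sigma^0_\alpha$, a contradiction. ∎

## 3. REGULARIZED MULTIVALUED NONCONVEX EQUILIBRIUM PROBLEMS

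Let $F:H\times H\to\mathbb R$, $g:K\to K$, $T:K\to CB(H)$ and $\gamma\ge0$ be given; in [2], $\gamma=1/(2r)$. Put
$$G(u,\xi,v)=F(\xi,g(v))+\gamma\|g(v)-g(u)\|^2.$$
The problem is to find $u\in K$ and $\xi\in T(u)$ such that
$$G(u,\xi,v)\ge0\qquad\forall v\in K.\tag{3.1}$$

**Definition 3.** The problem is *pseudomonotone* if $G(u,\xi,v)\ge0$ implies $G(v,\eta,u)\le0$, for all $u,v\in K$, $\xi\in T(u)$ and $\eta\in T(v)$. A point $s\in K$ is a *Minty point* if $G(w,\eta,s)\le0$ for all $w\in K$ and $\eta\in T(w)$.

If $(u,\xi)$ solves a pseudomonotone problem, then $u$ is a Minty point.

For $\rho>0$ and $u\in K$, the auxiliary problem [2, (3.20)] asks for $w\in K$ and $\eta\in T(w)$ with
$$\rho G(w,\eta,v)+\langle w-u,v-w\rangle\ge0\qquad\forall v\in K.\tag{3.2}$$

**Algorithm 1** (cf. [2, Algorithm 2])**.** Given $u_n\in K$ and $\xi_n\in T(u_n)$, let $(u_{n+1},\xi_{n+1})$ solve (3.2) for $u=u_n$, subject to $\|\xi_{n+1}-\xi_n\|\le M(T(u_{n+1}),T(u_n))$.

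Theorem 3 of [2] asserts that $(u_n,\xi_n)$ converges to a solution under the following hypotheses: $\dim H<\infty$, $K$ is uniformly prox-regular, $g$ is continuous and onto, $T$ is compact-valued and $M$-Lipschitz, $F$ is continuous in its first argument, and the problem is pseudomonotone and solvable.

**Remark 1.** The formula printed in [2, (3.21)] has $\xi_n$ where (3.2) gives $\xi_{n+1}$. We follow (3.2), because the inequality used in the proofs there is
$$\rho G(u_n,\xi_n,v)+\langle u_{n+1}-u_n,v-u_{n+1}\rangle\ge0.$$
Pseudomonotonicity gives $G(u_n,\xi_n,u_n)\le0$, so the choice $v=u_n$ would force $u_{n+1}=u_n$.

The second convergence result, [2, Theorem 5], uses the condition
$$F(\xi_1,g(v_2))+F(\xi_2,g(z))\le\alpha\|z-v_1\|^2-2\gamma\|g(z)-g(v_2)\|^2,\qquad\xi_i\in T(v_i),$$
with $2\alpha\rho<1$. Taking $z=v_1$ shows that it implies pseudomonotonicity. So the problems considered in both theorems have Minty points.

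The proof in [2] infers that $\{\xi_n\}$ is Cauchy from $\|\xi_{n+1}-\xi_n\|\to0$. The conclusion can fail for Algorithm 1. Our example adapts the familiar circle with a moving gap [3, Chapter 1].

**Example 1.** Let $H=\mathbb C^2=\mathbb R^4$, $K=\{(z,0):|z|\le1\}$, $g=I$ and $\rho=1$. Let $E(0)$ be the unit circle. For $z=te^{i\alpha}$ with $2^{-k-1}\le t\le2^{-k}$, put
$$E(z)=\big\{e^{i\varphi}:\ d(\varphi-2^{-k}\alpha,\,2^{1-k}\pi\mathbb Z)\ge\min\{t-2^{-k-1},\,2^{-k}-t\}\big\}.$$
This is the whole circle on the boundary of each annulus. Inside, it consists of $2^k$ arcs whose endpoints move with speed at most $2^{-k}|\dot\alpha|+|\dot t|\le3|\dot z|$. Also $M(E(z),E(0))\le|z|$. Hence $T(z,0)=\{z\}\times E(z)$ is $4$-Lipschitz. Define
$$F((z,e),(v,v'))=|z|^2\langle iz,v\rangle-\gamma|v-z|^2.$$
Then $G=|z|^2\langle iz,v\rangle$. The problem is pseudomonotone, and its solutions are the pairs with $z=0$.

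Taking $v=0$ in (3.2) gives $|w|^2\le|z|^2-|z-w|^2$. If $|w|=1$, then $w=z$ would be a solution, so $|w|<1$. Thus, starting from $z_0=1$, Algorithm 1 is well defined and gives $z_n=(1+i|z_{n+1}|^2)z_{n+1}$. Writing $z_n=t_ne^{i\alpha_n}$, we get
$$t_n\downarrow0,\qquad t_n-t_{n+1}\le t_{n+1}^5,\qquad\alpha_n-\alpha_{n+1}=\arctan t_{n+1}^2.$$
Any admissible selections have the form $\xi_n=(z_n,e^{i\varphi_n})$ with $\varphi_{n+1}-\varphi_n=O(t_{n+1}^3)$.

For large $k$, consider the indices with $\frac58\le2^kt_n\le\frac78$. There are at least $16^k/8$ of them, and along them $\alpha_n$ decreases by at least $c4^k$, for an absolute constant $c>0$. The quantity $\varphi_n-2^{-k}\alpha_n$ has increments $O(8^{-k})$, so it cannot cross the gaps, which have length at least $2^{-k-2}$. Therefore $\varphi_n$ decreases by at least $c2^k-2\pi$, in steps tending to zero. Every point of the circle is a cluster point of $e^{i\varphi_n}$, and $\{\xi_n\}$ diverges.

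In infinite dimensions $\{u_n\}$ can fail as well. All our remaining examples are of the following special form. Let $\mathcal L$ be the space of $\frac12$-Lipschitz maps $A:H\to H$, with the topology of pointwise convergence. For $A\in\mathcal L$, take $g=I$, $T(u)=\{u\}$, $\rho=1$ and $F(\xi,v)=\langle A\xi,v-\xi\rangle-\gamma\|v-\xi\|^2$. Then (3.1) becomes
$$\langle Au,v-u\rangle\ge0\qquad\forall v\in K.\tag{3.3}$$
The map $I+A$ is bijective, and $w=(I+A)^{-1}u$ solves (3.2) whenever it belongs to $K$. We denote by $\mathcal V(K)$ the set of $A\in\mathcal L$ such that $(I+A)^{-1}(K)\subset K$ and (3.3) has a Minty point.

**Example 2.** Let $Y$ be the space of real $f\in L^2(\mathbb R)$ whose Fourier transform is supported in $[-1,1]$. Let $H=\ell^2(\Gamma;Y)$, where $\Gamma$ has at least two elements. Componentwise differentiation $D$ is skew-adjoint and injective, and $\|D\|\le1$. With $q(t)=2+\tanh t$, put
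$$Q(w)=\sum_i\int qw_i^2,\qquad Q_1(w)=\sum_i\int q'w_i^2,\qquad\lambda(w)=\frac{Q_1(w)}{10(1+\|w\|^2)}.$$
For $w\neq0$ we have $\|w\|^2\le Q(w)\le3\|w\|^2$ and $0<Q_1(w)\le\|w\|^2$. Since $\lambda\le\frac1{10}$ and $\|w\|\,\|\nabla\lambda(w)\|\le\frac4{10}$, the map $Ww=\lambda(w)Dw$ belongs to $\mathcal L$. Integration by parts gives
$$Q(w+Ww)\le Q(w)-\lambda(w)Q_1(w)+3\lambda(w)^2\|w\|^2\le Q(w).$$

For $J\subset\Gamma$, let $\Pi_J$ be the projection onto the components in $J$, and let $A_J=W\Pi_J$. The number $\langle A_Jw,v-w\rangle$ has the sign of the antisymmetric form $\langle D\Pi_Jw,v\rangle$, so (3.3) is pseudomonotone. The zeros of $A_J$ form $\ker\Pi_J$. The point $w=(I+A_J)^{-1}u$ has the same nonzero indices as $u$, agrees with $u$ outside $J$, and satisfies
$$Q(\Pi_Jw)\ge Q(\Pi_Ju).\tag{3.4}$$

Let $K=\{Q\ge1\}$. It is uniformly prox-regular by Lemma 2 with $h=1-Q$, and its convex hull is $H$. Take $J=\Gamma\setminus\{i\}$. The solutions of (3.3) are the points of $K$ supported at $i$. By (3.4), the auxiliary problem at $u\in K$ has the unique solution $(I+A_J)^{-1}u$. Two conclusions follow.

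(a) If the $i$th component of $u_0$ vanishes, Algorithm 1 stays in the subspace $\{w_i=0\}$, whose distance from the solution set is at least $1/\sqrt3$. So no weak cluster point is a solution, although all hypotheses of [2, Theorem 3] except finite dimension hold.

(b) Let $\Gamma$ be uncountable. Consider any deterministic method that accesses $A$ only through values of $A$ and $(I+A)^{-1}$ at a sequence of adaptively chosen points. Answer its queries with $A=W$. The queries and iterates involve countably many components; choose $i$ outside them. The run for $A_{\Gamma\setminus\{i\}}$ is then identical, and stays at distance at least $1/\sqrt3$ from the solutions.

We now turn to the positive result, under the following hypotheses.

**(A1)** $g$ is continuous, $T$ is $M$-continuous, and $F$ is upper semicontinuous in its first argument.

**(A2)** $K$ is separable and is prox-regular at some Minty point $s$.

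**(A3)** There are $\rho,\kappa>0$ such that, for all $u\in K$ and $\xi\in T(u)$, problem (3.2) has a solution with
$$\|\eta-\xi\|\le\kappa\big(M(T(w),T(u))+\|w-u\|\big).\tag{3.5}$$

Hypothesis (A3) holds whenever Algorithm 1 can be started from every pair. It matters that only centers $u\in K$ occur. Already for $G\equiv0$, problem (3.2) is unsolvable at every $u\in\overline{\mathrm{co}}\,K\setminus K$. Here is a sufficient condition in terms of the data.

**Proposition 1.** *Let $K$ be uniformly $r$-prox-regular, and let $T$ be compact-valued and $M$-Lipschitz with constant $\delta$. Suppose that a bounded Lipschitz map $a$ from the graph of $T$ to $H$ satisfies*
$$G(w,\eta,v)\ge\langle a(w,\eta),v-w\rangle+\frac{\|a(w,\eta)\|}{2r}\|v-w\|^2$$
*for all $v,w\in K$ and $\eta\in T(w)$. Then (A3) holds for all small $\rho>0$.*

*Proof.* Following Nadler [13], start from $(w^0,\eta^0)=(u,\xi)$, put $w^{k+1}=P_K(u-\rho a(w^k,\eta^k))$, and choose $\eta^{k+1}\in T(w^{k+1})$ with $\|\eta^{k+1}-\eta^k\|\le\delta\|w^{k+1}-w^k\|$. For small $\rho$, independent of $(u,\xi)$, Lemma 1 shows that these points exist and that $d_k=\|w^{k+1}-w^k\|\le3^{-k}d_0$. The limit $(w,\eta)$ lies in the graph of $T$. It satisfies $\|w-u\|\ge d_0/2$ and $\|\eta-\xi\|\le3\delta d_0/2$, which gives (3.5).

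The vector $\zeta=u-\rho a(w,\eta)-w$ is a proximal normal at $w$. Since $u\in K$, we have $\|\zeta\|\le\rho\|a(w,\eta)\|$. Definition 1 and the assumed inequality now give (3.2). ∎

By Lindelöf's theorem, the points at which a separable set $K$ is prox-regular can be covered by closed balls $B_0,B_1,\dots$ on each of which $P_K$ is single-valued and continuous. Let $B_j$ have center $a_j\in K$ and radius $R_j$. These balls depend only on $K$. If $K$ is uniformly $r$-prox-regular with $r<\infty$, one can take any dense sequence $\{a_j\}$ in $K$ and $R_j=r/2$.

**Algorithm 2.** Put $C_0=H$. For $n=0,1,\dots$:

1. Let $j_n$ be the least $j$ with $B_j\cap C_n\ne\emptyset$. Put $x_n=P_{C_n}(a_{j_n})$ and $u_n=P_K(x_n)$.
2. Choose $\xi_n$ by rule (2.1), applied to the sets $S_n=T(u_n)$.
3. Let $(w_n,\eta_n)$ satisfy (3.2) and (3.5) for $(u,\xi)=(u_n,\xi_n)$.
4. Put $C_{n+1}=\{x\in C_n:\langle u_n-w_n,x-w_n\rangle\le0\}$.

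Projecting an anchor onto accumulated half-spaces is the shrinking projection technique [4, 18]. Here $x_n$ may be infeasible, even in the limit. Estimate (3.6) below shows that a cut computed at $P_K(x_n)$ is nevertheless deep enough at $x_n$. It is a quantitative form of an observation from the theory of attractive points of Takahashi and Takeuchi [17]: the projection of an attractive point is a fixed point.

**Proposition 2.** *Assume (A2) and (A3), and let $j^*$ be the least index with $s\in B_{j^*}$. Then Algorithm 2 is well defined, $s\in C_n$ and $j_n\le j_{n+1}\le j^*$ for all $n$, and*
$$\|u_n-w_n\|\le2\|x_{n+1}-x_n\|.\tag{3.6}$$
*If $m\ge n$ and $j_m=j_n=j$, then*
$$\|x_m-x_n\|^2\le\|x_m-a_j\|^2-\|x_n-a_j\|^2.\tag{3.7}$$

*Proof.* Suppose that $s\in C_n$. Then $j_n\le j^*$ and $x_n\in B_{j_n}$, so $u_n$ exists. Taking $v=s$ in (3.2) gives
$$\langle u_n-w_n,s-w_n\rangle\le\rho G(w_n,\eta_n,s)\le0.$$
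Hence $s\in C_{n+1}$, and the algorithm is well defined by induction. The indices $j_n$ are nondecreasing because the sets $C_n$ decrease.

Since $w_n\in K$ and $u_n$ is the point of $K$ nearest to $x_n$,
$$2\langle u_n-w_n,x_n-w_n\rangle=\|u_n-w_n\|^2+\|x_n-w_n\|^2-\|x_n-u_n\|^2\ge\|u_n-w_n\|^2.$$
Also $\langle u_n-w_n,x_{n+1}-w_n\rangle\le0$. Therefore $\|u_n-w_n\|^2\le2\langle u_n-w_n,x_n-x_{n+1}\rangle$, which gives (3.6). Finally, $x_m\in C_n$ implies $\langle a_j-x_n,x_m-x_n\rangle\le0$, and this is (3.7). ∎

**Theorem 1.** *Let $K$ be a closed subset of a real Hilbert space, and assume (A1)–(A3). Then the sequences $(u_n,\xi_n)$ and $(w_n,\eta_n)$ of Algorithm 2 converge strongly to the same solution of (3.1). Moreover, $\sum_n\|u_n-w_n\|^2<\infty$, and for every $\varepsilon>0$,*
$$\#\{n:\|u_n-w_n\|\ge\varepsilon\}\le j^*+\frac4{\varepsilon^2}\sum_{j\le j^*}R_j^2.\tag{3.8}$$
*If $s\in B_0$, then $\sum_n\|u_n-w_n\|^2\le4\|u_0-s\|^2$.*

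*Proof.* At most $j^*$ indices satisfy $j_{n+1}>j_n$. For fixed $j$, the indices with $j_n=j_{n+1}=j$ are consecutive. By (3.6) and (3.7), the sum of $\|u_n-w_n\|^2$ over them is at most $4R_j^2$. This proves summability and (3.8). If $s\in B_0$, then $j_n=0$ and $\|x_n-a_0\|\le\|s-a_0\|$ for all $n$, while $u_0=a_0$. The same telescoping gives the last assertion.

Eventually $j_n$ has a constant value $j$. From then on, $\|x_n-a_j\|$ is nondecreasing and bounded by $R_j$. By (3.7), $x_n$ converges to some $\hat x\in B_j$. Continuity of $P_K$ on $B_j$ gives $u_n\to\hat u=P_K(\hat x)$, and (3.6) gives $w_n\to\hat u$.

By (A1), both $T(u_n)$ and $T(w_n)$ converge to $T(\hat u)$. Lemma 3 gives $\xi_n\to\hat\xi\in T(\hat u)$, and (3.5) gives $\eta_n\to\hat\xi$. For each $v\in K$, (A1) and (3.2) yield
$$\rho G(\hat u,\hat\xi,v)\ge\limsup_n\rho G(w_n,\eta_n,v)\ge\lim_n\langle u_n-w_n,v-w_n\rangle=0.\qquad∎$$

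**Remark 2.** The hypotheses of [2, Theorems 3 and 5] imply (A1) and (A2). If $K$ is convex, separability is unnecessary: take $a_j=a_0$ and $R_j=j+1$. In general $j^*$ can be large, so (3.8) is not a bound in terms of $\|u_0-s\|$ alone.

We next show that prox-regularity cannot be weakened, whatever method is used. For separable $H$, a *Borel method on $K$* is a sequence of Borel maps $U_n:\mathcal V(K)\to H$, where $U_n(A)$ is the $n$th iterate for problem (3.3). The maps $(A,u)\mapsto Au$ and $(A,u)\mapsto(I+A)^{-1}u$ are continuous. So this notion covers every deterministic scheme built from such evaluations, Borel operations and limits of sequences, with full knowledge of $K$.

The obstruction rests on the following bump function. Its construction uses the multiplication operator device from Shkarin's counterexample to Rolle's theorem [16].

**Lemma 5.** *On $X=L^2(-1,1)$ there is a smooth function $\beta$, with $\beta(0)=0$ and with bounded Lipschitz gradient, such that $\nabla\beta(\theta)\ne\mu\theta$ whenever $\theta\in X$ and $0<|\mu|<1$.*

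*Proof.* Let $(N\theta)(t)=t\theta(t)$ and $b(t)=(1-t^2)/4$. If $N\theta-b=\nu\theta$, then $\theta(t)=b(t)/(t-\nu)$. Square integrability forces $|\nu|\ge1$, and then $|\theta(t)|\le\frac12$. Thus
$$N\theta-b=\nu\theta\quad\Longrightarrow\quad|\nu|\ge1\ \text{ and }\ \|\theta\|^2\le\tfrac12.\tag{3.9}$$
Choose a smooth $\chi\ge0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put
$$\beta(\theta)=\chi(\|\theta\|^2)\big(\tfrac12\langle N\theta,\theta\rangle-\langle b,\theta\rangle\big).$$
Its first two derivatives are bounded. Suppose that $\nabla\beta(\theta)=\mu\theta$ with $\mu\ne0$. If $\chi(\|\theta\|^2)=0$, then $\chi'(\|\theta\|^2)=0$ as well, so $\theta=0$, contradicting $\chi(0)=1$. Otherwise $N\theta-b$ is a multiple of $\theta$, so $\|\theta\|^2\le\frac12$ by (3.9). But then $\nabla\beta(\theta)=N\theta-b$, and (3.9) gives $|\mu|\ge1$. ∎

We also need convex sets whose contact with the unit sphere encodes a branch. Encoding non-Borel sets through norm attainment goes back to Kaufman [11]. For a tree $\tau$, let $\Delta_\tau\subset\ell^2(\mathbb S)$ consist of the vectors $(2^{-|\sigma|/2}\mu_\sigma)_{\sigma\in\mathbb S}$ such that
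$$\mu_\emptyset=1,\qquad\mu_\sigma\ge0,\qquad\sum_{j}\mu_{\sigma^\frown j}\le\mu_\sigma,\qquad\mu_\sigma=0\ \text{ for }\sigma\notin\tau.$$

**Lemma 6.** *The set $\Delta_\tau$ is a nonempty closed convex subset of the unit ball. Its points of norm one are those for which $\mu$ is the indicator of the initial segments of a branch of $\tau$. For each $y$, the map $\tau\mapsto P_{\Delta_\tau}(y)$ is continuous.*

*Proof.* The constraints are convex, pass to coordinatewise limits, and admit the zero vector. They imply $\sum_{|\sigma|=k}\mu_\sigma\le1$. Hence
$$\sum_{k\ge1}2^{-k}\sum_{|\sigma|=k}\mu_\sigma^2\le1,$$
with equality exactly when each level has a node of mass one. Such nodes form a branch.

Let $\tau_n\to\tau$ and $y_n=P_{\Delta_{\tau_n}}(y)$. Every weak cluster point of $\{y_n\}$ lies in $\Delta_\tau$. Each point of $\Delta_\tau$ is the limit of its restrictions to finite subtrees, and each restriction lies in $\Delta_{\tau_n}$ for large $n$. So $\limsup\|y-y_n\|\le d(y,\Delta_\tau)$. It follows that $y_n\to P_{\Delta_\tau}(y)$ weakly and that $\|y-y_n\|\to d(y,\Delta_\tau)$. The convergence is therefore strong. ∎

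**Proposition 3.** *Let $\omega$ be a modulus with $\sup_{t>0}\omega(t)/t=\infty$. There are a separable Hilbert space $H=\ell^2(\mathbb S)\oplus H'$, a closed $\omega$-regular set $K\subset H$, and a continuous map $\tau\mapsto A_\tau$ from $\mathrm{UB}$ to $\mathcal V(K)$ with the following property. Problem (3.3) for $A_\tau$ has the unique solution $(y_\tau,0)$, where $y_\tau$ is the point of norm one in $\Delta_\tau$. The set $K$ is the hypograph of a Lipschitz function whose gradient has modulus of continuity $\omega$.*

*Proof.* **The set.** Let $L\ge1$ bound both the norm and the Lipschitz constant of $\nabla\beta$. By concavity, $\omega(t)/t\uparrow\infty$ as $t\downarrow0$. For $k\ge1$, choose $\ell_k>0$ so small that
$$Lk\ell_k\le2^{-k},\qquad\frac{\omega(2\ell_k)}{2\ell_k}\ge2^{k+1}Lk,$$
and put $\psi_k(\theta)=k\ell_k^2\beta(\theta/\ell_k)$. Then $\psi_k(0)=0$ and $\|\nabla\psi_k\|\le2^{-k}$. For $t=\|\theta-\theta'\|$,
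$$\|\nabla\psi_k(\theta)-\nabla\psi_k(\theta')\|\le Lk\min\{t,2\ell_k\}\le2^{-k-1}\omega(t).\tag{3.10}$$
Lemma 5, applied at $\theta/\ell_k$ with $\mu=-1/(kz)$, gives
$$\theta+z\nabla\psi_k(\theta)\ne0\qquad\text{whenever }\theta\in X,\ k|z|>1.\tag{3.11}$$

On $\ell^2(\mathbb S)$, let $\phi(y)=\epsilon(1-\|y\|^2)_+^2$ with $\epsilon=\min\{1,\omega(1)\}/16$. This function is $1$-Lipschitz, and its gradient has modulus of continuity $8\epsilon\min\{t,1\}\le\omega(t)/2$.

Let $H=\ell^2(\mathbb S)\oplus\ell^2(X)\oplus\mathbb R$, with points $w=(y,(\theta_k)_{k\ge1},z)$, and set
$$h(w)=z+\phi(y)-\sum_{k\ge1}\psi_k(\theta_k),\qquad K=\{h\le0\}.$$
The series of gradients converges uniformly. By (3.10), $\nabla h$ has modulus of continuity $\omega$, and clearly $\|\nabla h\|\ge1$. So $K$ is $\omega$-regular by Lemma 2, and it is a hypograph as stated.

**The operators.** For $\tau\in\mathrm{UB}$ and $w\in H$, write
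$$p=y-P_{\Delta_\tau}(y),\qquad m=(\|p\|+z)_+,\qquad e_k=\theta_k+z\nabla\psi_k(\theta_k),\qquad c_k=\frac{2^{-k}}{Lk},$$
and define
$$V_\tau(w)=\Big(mp,\ (c_ke_k)_k,\ m\|p\|+\sum_kc_k\Big[\langle\nabla\psi_k(\theta_k),e_k\rangle+\frac{\|e_k\|^2}{1+|z|}\Big]\Big).$$
On the ball of radius $R\ge1$, the map $e_k$ is bounded by $2R$ and is $3RLk$-Lipschitz. The map $p$ is bounded by $2R$ there and is $1$-Lipschitz. Since $\sum_kc_kLk=1$, the norm and the Lipschitz constant of $V_\tau$ on this ball are $O(R^2)$, uniformly in $\tau$. Hence there is $c\in(0,1]$ such that
$$A_\tau w=\lambda(w)V_\tau(w),\qquad\lambda(w)=ce^{-\|w\|},$$
belongs to $\mathcal L$ for every $\tau$. By Lemma 6, $\tau\mapsto A_\tau$ is continuous.

**The auxiliary problem.** We use that $\phi$ is $1$-Lipschitz and that $\nabla\psi_k$ is $Lk$-Lipschitz. In $h(w+A_\tau w)-h(w)$, the term $\lambda m\|p\|$ compensates for the change of $\phi$, and the terms $\lambda c_k\langle\nabla\psi_k(\theta_k),e_k\rangle$ cancel. This leaves
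$$h(w+A_\tau w)-h(w)\ge\sum_k\lambda c_k\|e_k\|^2\Big(\frac1{1+|z|}-\frac{Lkc_k\lambda}2\Big)\ge0,$$
because $Lkc_k\le1$ and $\lambda\le e^{-|z|}\le1/(1+|z|)$. Consequently $(I+A_\tau)^{-1}(K)\subset K$.

**The solution.** The point $s=(y_\tau,0,0)$ belongs to $K$, and $A_\tau s=0$, so $s$ is a solution. Since $y_\tau\in\Delta_\tau$, we have $\langle p,y-y_\tau\rangle\ge\|p\|^2$. Therefore
$$\begin{aligned}\langle V_\tau(w),w-s\rangle&=m\big(\langle p,y-y_\tau\rangle+z\|p\|\big)+\Big(1+\frac z{1+|z|}\Big)\sum_kc_k\|e_k\|^2\\&\ge m^2\|p\|+\frac1{1+|z|}\sum_kc_k\|e_k\|^2\ \ge\ 0.\end{aligned}\tag{3.12}$$
Thus $s$ is a Minty point, and $A_\tau\in\mathcal V(K)$.

Let $w$ be any solution. Taking $v=s$ in (3.3) and using (3.12), we get $m^2\|p\|=0$ and $e_k=0$ for all $k$. By (3.11), $z=0$. It follows that every $\theta_k=0$ and that $m=\|p\|$. Hence $p=0$, that is, $y\in\Delta_\tau$. Finally, $\phi(y)=h(w)\le0$ gives $\|y\|\ge1$, so $y=y_\tau$ and $w=s$. ∎

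Combining this construction with Theorem 1 gives the threshold.

**Theorem 2.** *For a modulus $\omega$, the following are equivalent.*

1. *$\sup_{t>0}\omega(t)/t<\infty$.*
2. *On every nonempty closed $\omega$-regular set $K\subset\ell^2$, some Borel method converges strongly to a solution of (3.3) for every $A\in\mathcal V(K)$.*
3. *On every such set, some Borel method converges weakly to the solution for every $A\in\mathcal V(K)$ for which (3.3) has a unique solution.*

*Proof.* Assume (1). Then $K$ is uniformly prox-regular, and every $A\in\mathcal V(K)$ satisfies (A1)–(A3). By Theorem 1, Algorithm 2 with $w_n=(I+A)^{-1}u_n$ converges strongly to a solution. It remains to check that its iterates are Borel functions of $A$.

For fixed $a$, the minimizer of the strongly convex function
$$x\mapsto\|x-a\|^2+l\sum_{i<n}\langle u_i-w_i,x-w_i\rangle_+^2$$
depends continuously on $(u_i,w_i)_{i<n}$. These minimizers lie within distance $d(a,C_n)$ of $a$, and their weak cluster points as $l\to\infty$ lie in $C_n$. So they converge strongly to $P_{C_n}(a)$, which is therefore a Borel function of $(u_i,w_i)_{i<n}$. The index $j_n$ is the least $j$ with $\|P_{C_n}(a_j)-a_j\|\le R_j$. By induction, $j_n$, $x_n$, $u_n$ and $w_n$ are Borel in $A$. This proves (2).

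Clearly (2) implies (3).

Suppose that (3) holds and (1) fails. Take $K$ and $A_\tau$ from Proposition 3, identifying $H$ with $\ell^2$. The coordinate of $y_\tau$ at the one-term sequence $(0)$ is the limit of the same coordinate of $U_n(A_\tau)$. It is thus a Borel function on $\mathrm{UB}$. By Lemma 6, it is nonzero exactly when the branch of $\tau$ begins with $0$. This contradicts Lemma 4. ∎

The proof shows that, when (1) fails, the unique solution is not a Borel function of the operator. Iterated limits therefore do not help either. The choice $\omega(t)=t^\alpha$, $0<\alpha<1$, gives the $C^{1,\alpha}$ domains announced in the introduction.

The operators in Proposition 3 are not claimed to be pseudomonotone. Our last example shows that some regularity of $K$ is needed under the pseudomonotonicity hypothesis of [2] as well.

**Example 3.** In Example 2 take $\Gamma=\mathbb S$, so that $H$ is separable. Let $K$ now consist of the $w$ for which there is $b\in\mathbb N^{\mathbb N}$ such that $Q(w_{b|k})\ge2^{-k}$ for all $k\ge1$, and all other components vanish. Along a convergent sequence in $K$, each $b|k$ is eventually constant, so $K$ is closed.

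For $\tau\in\mathrm{UB}$, let $J(\tau)$ be the set of nodes outside $\tau$ whose immediate predecessor is in $\tau$. The pseudomonotone operator $A_{J(\tau)}$ depends continuously on $\tau$. A point of $K$ has at most one nonzero component in $J(\tau)$, so (3.4) gives $(I+A_{J(\tau)})^{-1}(K)\subset K$.

Since $K=-K$ and $K$ spans a dense subspace, a point $w\in K$ solves (3.3) exactly when $\Pi_{J(\tau)}w=0$. This means that its sequence $b$ is the branch of $\tau$. Thus $A_{J(\tau)}\in\mathcal V(K)$, and the branch begins with $0$ exactly when the component $w_{(0)}$ of any solution is nonzero. By Lemma 4, no Borel method converges weakly to a solution for all these problems.
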